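# On the Breakdown of a Non-randomized Subset Selection Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Hande (1990) gave a randomized procedure which selects, with probability at least $1-\alpha$, a subset containing the one of $k$ populations on $[0,1]$ with the largest mean. They proposed reporting its most probable subset instead, and conjectured that on a suitable class of distributions this multiplies the error by at most a factor depending on the sample size $n$. We determine how far such a bound can hold over all distributions. A factor free of $k$ exists only for $n=1$, and the best factor depending only on $k$ is exponential in $k$. When $\alpha\to0$ and $n/\log(k/\alpha)\to\infty$, there is a sharp threshold at $k^*=\kappa\{\log(1/\alpha)\}^{3/2}$ populations, where $\kappa\approx2.79$. If $k/k^*\to\lambda<1$, the worst-case error is $\alpha^{\gamma(\lambda)+o(1)}$ for an explicit function $\gamma$. If $\liminf k/k^*>1$, it tends to one. A breakdown for large $k$ and $n$ also occurs in logistic and double exponential location models.

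**Key Words:** Subset selection, Nonparametric, Derandomization, Sharp threshold.

**AMS subject classification:** Primary 62F07. Secondary 62G99, 60F10.

## 1 Introduction

An experimenter who compares $k$ treatments often wants a short list which contains the best one with a prescribed probability $P^*=1-\alpha$. This is the subset selection problem of Gupta (1956). It differs from the indifference zone problem of Bechhofer (1954), in which one treatment is named and the best is assumed to be separated from the rest. Gupta and Sobel (1960) gave the standard subset selection procedure for binomial populations.

Gupta and Hande (1990) extended the binomial procedures to bounded functionals $\int g\,dF_i$ of arbitrary distributions. After scaling $g$ to $[0,1]$, they replace each observation $x$ by a Bernoulli variable with success probability $g(x)$. The same device appears in the treatment rules of Schlag (2006) and Stoye (2009). To remove the randomization, Gupta and Hande take the decision which is most probable given the data. When a single population is selected, they prove that this at most doubles the error. For their subset procedure $R_s$ and its non-randomized version $R_s'$ they obtained no bound. They conjectured that

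$$1-P_F(CS\mid R_s')\le(1+c)\,\{1-P_F(CS\mid R_s)\}\tag{1}$$

for some $c=c(n)$ and all $F$ in a nontrivial class, which they left unspecified. Here $CS$ denotes a correct selection.

The closest later work concerns a different derandomization, which keeps the elements whose inclusion probabilities are at least $1/2$. That rule at most doubles the error; see Gasparin and Ramdas (2024), the references there, and Hegazy et al. (2025). The distinction between it and the most probable set is familiar in Bayesian model choice from Barbieri and Berger (2004). These results do not apply to $R_s'$, and we know of no earlier bound on its error.

Section 2 shows that (1) holds for all $F$ with $c=2^{k-1}$, and that exponential growth in $k$ cannot be avoided. With a constant depending on $n$ alone, (1) holds for all $F$ only when $n=1$.

Section 3 contains the main result. In the limit $\alpha\to0$, $n/\log(k/\alpha)\to\infty$, we find the number of populations at which $R_s'$ loses its guarantee entirely, and the exact exponent of its worst-case error below that number. Section 4 shows that, for fixed $\alpha$, $k\to\infty$ and $n/\log k\to\infty$, the procedure also fails in the location families of Gupta and Hande's examples.

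## 2 Bounds for a Given Number of Populations

The procedures use the data only through $g$, so we take the observations themselves to lie in $[0,1]$. Our upper bounds then hold for every $g$ with values in $[0,1]$. The examples in Sections 2 and 3 can be realized whenever $g$ maps onto $[0,1]$.

Let $k\ge2$. The independent populations $\Pi_1,\dots,\Pi_k$ have distributions $F=(F_1,\dots,F_k)$ and means $\theta_1,\dots,\theta_k$. We label them so that $\Pi_1$ is the best, or is tagged as the best in case of ties. From the sample $X_{i1},\dots,X_{in}$ of $\Pi_i$ form

$$Y_i=\sum_jX_{ij},\qquad V_i=\sum_jX_{ij}(1-X_{ij})\le n/4 .$$

Let $Q$ denote conditional probability given the data. Under $Q$, let $Z_{ij}$ be independent Bernoulli variables with parameters $X_{ij}$, and put $S_i=\sum_jZ_{ij}$. Then $S_i$ has conditional mean $Y_i$ and conditional variance $V_i$. Unconditionally the $S_i$ are independent binomial $(n,\theta_i)$ variables. For an integer $d\ge0$ define

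$$M=\max_iS_i,\quad A=\{i:S_i\ge M-d\},\quad \psi_a=Q(A=a),\quad\psi^*=\max_a\psi_a .$$

A set $a$ is called *modal* if $\psi_a=\psi^*$.

**Procedure $R_s$:** Select the populations indexed by $A$.

**Procedure $R_s'$:** Select the populations indexed by a modal set, chosen uniformly if there are several.

Let $e(F)$ and $e'(F)$ be the probabilities that $R_s$ and $R_s'$ omit $\Pi_1$. Let $\bar e$ and $\bar e'$ be their suprema over $F$, for given $n,k,d$.

**Theorem 2.1:**

[1] For all $n,k,d$ and $F$, $\;e'(F)\le(2^{k-1}+1)\,e(F)$.

[2] If $n=1$, then $e'(F)\le4\,e(F)$ for all $k,d$ and $F$.

[3] For each fixed $n\ge2$ and $d=n-2$, $\;\sup_F e'(F)/e(F)\to\infty$ as $k\to\infty$.

[4] For each $k\ge5$ there are $n$ and $d$ for which
$$\bar e'/\bar e\ \ge\ (1+\log2)^{k-2}/(40k).$$

**Proof:** Suppose that a modal set $a$ omits 1. Then $Q(1\in A)\le2^{k-1}\psi_a\le2^{k-1}Q(1\notin A)$, so $Q(1\notin A)\ge1/(2^{k-1}+1)$. Taking expectations gives [1].

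For [2] only $d=0$ needs proof. Let $a$ be as above, let $p=X_{11}$, and let $w=Q(\{i\ne1:S_i=1\}=a)>0$. Since $\psi_a=(1-p)w$ and $\psi_{a\cup\{1\}}\ge pw$, we have $p\le1/2$. Also
$$Q(M=0)\le\psi_{\{1,\dots,k\}}\le\psi_a\le Q(1\notin A),$$
while $Q(M=0)+Q(1\notin A)=1-p$. Hence $Q(1\notin A)\ge1/4$, which gives [2].

For [3] and [4] take $d=n-2$ and the following populations.

- $\Pi_1$ is Bernoulli with parameter $\theta_1$.
- $\Pi_2$ takes the values $1$ and $\epsilon\in(0,1)$ with probabilities $q$ and $1-q$.
- $\Pi_3,\dots,\Pi_k$ are degenerate at $\tau$, where $(1-\tau)^n\ge1/2$.

Consider data for which $Y_1=1$ and the second sample contains $\epsilon$ exactly once. Then $1\in A$ forces $M=n-1$ and $A=\{i:S_i\ge1\}$. So $\psi_a\le(1-\tau)^{n(k-2)}$ whenever $1\in a$. On the other hand, $A=\{2\}$ if $S_2=n$ and $S_i\le1$ for all $i\ge3$. This has conditional probability $(1-\tau)^{n(k-2)}\,\epsilon\{1+n\tau/(1-\tau)\}^{k-2}$. Therefore

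$$\epsilon\Big(1+\frac{n\tau}{1-\tau}\Big)^{k-2}>1\quad\Longrightarrow\quad e'(F)\ge P(S_1=1)\,nq^{n-1}(1-q).\tag{2}$$

For [3] put $q=\epsilon=k^{-1/4}$ and $\tau=k^{-3/4}$. Then (2) applies for large $k$. Since $\theta_2\le2\epsilon$ and $k\tau^n\le\epsilon^n$,
$$e(F)\le P(S_1=0)+P(S_1=1)(2^n+1)\epsilon^n .$$
Letting $\theta_1\uparrow1$ shows that the supremum in [3] is at least $n(1-\epsilon)k^{1/4}/(2^n+1)$.

For [4] put
$$\epsilon=(1+\log2)^{-(k-2)}<\tfrac14,\quad n=\lceil1/(4\epsilon)\rceil,\quad(1-\tau)^n=\tfrac12,\quad\theta_1=\tfrac12,\quad q=\tfrac12-\epsilon .$$
Then $\Pi_1$ is the best. Since $n(2^{1/n}-1)>\log2$, (2) applies and gives
$$\bar e'\ge n^24^{-n}(1-2\epsilon)^{n-1}\ge n^24^{-n}/2 .$$
For an arbitrary $F$, the probability that $S_j-S_1\ge n-1$ is largest when $\theta_j=\theta_1=\theta$. It then equals
$$\{\theta(1-\theta)\}^n+n\{\theta(1-\theta)\}^{n-1}\{\theta^2+(1-\theta)^2\}\le5n4^{-n}.$$
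Thus $\bar e\le5kn4^{-n}$ and $\bar e'/\bar e\ge n/(10k)$. This proves [4]. □

## 3 The Threshold and the Error Exponent

From now on $d$ is the smallest integer for which $\bar e\le\alpha$, so that $R_s$ meets the $P^*$ condition. Let $\Phi$ be the standard normal distribution function, and put

$$L=\log\frac1\alpha,\qquad K=-\int_0^\infty\log\Phi(x)\,dx\approx0.478,\qquad\kappa=\frac4{3K},\qquad k^*=\kappa L^{3/2}.$$

For $0\le y\le m\le1$ and $0\le\lambda\le1$ define

$$B(m,y)=3\int_y^mx(x-y)\,dx=\frac32\int_y^m(m^2-x^2)\,dx=\frac{(m-y)^2(2m+y)}2,$$

$$\gamma(\lambda)=\min\{2(1-m)^2+2y^2:\ 0\le y\le m\le1,\ B(m,y)\le\lambda\}.\tag{3}$$

Then $\gamma(0)=1$, $\gamma(1)=0$, and $0<\gamma(\lambda)<1$ for $0<\lambda<1$.

**Theorem 3.1:** Let $\alpha\to0$, and let $k\ge2$ and $n$ vary so that $n/\log(k/\alpha)\to\infty$.

[1] If $k/k^*\to\lambda\in[0,1)$, then $\inf_FP_F(CS\mid R_s')=1-\alpha^{\gamma(\lambda)+o(1)}$.

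[2] If $\liminf k/k^*>1$, then $\inf_FP_F(CS\mid R_s')\to0$.

**Remark 3.1:** For $0<\lambda<1$, Lagrange's condition in (3) is $(1-m)(m+y)=2my$. Putting $y=sm$ gives
$$\lambda=\frac{(1+s)^3(1-s)^2(2+s)}{2(1+3s)^3},\qquad\gamma=\frac{2s^2\{4+(1+s)^2\}}{(1+3s)^2},\qquad0<s<1 .$$
For example, $\gamma(0.0675)=1/2$. The worst-case error is thus already $\alpha^{1/2+o(1)}$ at less than seven percent of the threshold.

The mechanism is as follows. Each population whose total lies near the cutoff $M-d$ divides the conditional probability between two subsets. If many populations lie near every moderate cutoff, the most probable subset comes from a rare outcome in which one $S_j$ lifts the cutoff above all of them, and above $\Pi_1$ as well. The proof finds exactly how many populations are needed for this.

### 3.1 Preliminary Results

Let $S$ be a sum of $n$ independent Bernoulli variables, with mean $Y$ and variance $V$. We use three known facts.

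(a) For $x\ge0$, each of $P(S-Y\ge x)$ and $P(S-Y\le-x)$ is at most $e^{-2x^2/n}$. Also $Ee^{\sigma(S-Y)}\le e^{n\sigma^2/8}$ (Hoeffding, 1963).

(b) The probability function of $S$ is log-concave, and hence so is its distribution function on the integers. Every mode differs from $Y$ by less than 1 (Darroch, 1964; see Pitman, 1997).

(c) If $x/\sqrt V\to\infty$ and $x/V\to0$, then both $\log P(S-Y>x)$ and $\log P(S-Y<-x)$ are asymptotic to $-x^2/(2V)$. This follows from Kolmogorov's exponential inequalities (Stout, 1974, Theorem 5.2.2).

Put $\ell=d^2/n$. Applying (a) to $S_j+n-S_1$ gives $\bar e\le ke^{-\ell}$ for any $d$. Applying (c) to the same sum with $\theta_1=\theta_j=1/2$ gives a lower bound on the required $d$. Under the assumptions of Theorem 3.1 we obtain

$$(1-o(1))L\le\ell\le(1+o(1))(L+\log k).\tag{4}$$

In particular $\ell\to\infty$ and $d/n\to0$. In case [1] we also have $\ell\sim L$ and $\log k=o(\ell)$.

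**Lemma 3.1:** Let $h(t)=-\log\max\{P(S<t),P(S\ge t)\}$.

[1] If $V>0$ and $t\ge Y$ is an integer, then $P(S=t)\ge\{1+(t-Y)/V\}\,P(S=t+1)$.

[2] As $n\to\infty$, $\sum_{t\in\mathbb Z}h(t)\le(K+o(1))\sqrt n$, uniformly in the success probabilities.

**Proof:** Put $z=1+(t-Y)/V$. The law proportional to $z^uP(S=u)$ is again that of a Bernoulli sum, in which a success probability $p$ is replaced by
$$\frac{pz}{1-p+pz}\le p+p(1-p)(z-1).$$
Its mean is therefore at most $t$. By (b), its probability function is nonincreasing from $t$ on. This is [1].

By Chebyshev's inequality, $h(t)\le\min\{1,2V/(t-Y)^2\}$. So the sum in [2] stays bounded when $V$ does. When $V\to\infty$, the central limit theorem and dominated convergence give
$$V^{-1/2}\sum_th(t)\to-\int_{-\infty}^\infty\log\Phi(|x|)\,dx=2K .$$
Since $V\le n/4$, [2] follows. □

Write $h_i$ for the function $h$ of $S_i$ under $Q$. The next lemma is a finite-sample necessary condition for an error of $R_s'$.

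**Lemma 3.2:** Let $r=\lfloor Y_1+d-\sqrt n\rfloor$. Let $u_0\ge\max_iY_i+\sqrt{n\log4k}$ be an integer such that $N=r-u_0+1\ge\sqrt n$. If some modal set omits 1, then there is $j\ne1$ with $V_j>0$ and

$$\sum_{t=u_0}^{r-1}(t-u_0+1)\log\Big(1+\frac{t-Y_j}{V_j}\Big)\le\sum_{i=1}^k\sum_{t\in\mathbb Z}h_i(t)+2N\log k .\tag{5}$$

**Proof:** We bound $\psi^*$ from above and from below.

Let $a$ be a modal set which omits 1. Put $M'=\max_{i\ne1}S_i$, $A'=\{i\ne1:S_i\ge M'-d\}$ and $G(t)=Q(S_1\le t)$. Then
$$\psi_a=E_Q\big[1_{\{A'=a\}}G(M'-d-1)\big],$$
$$\psi_{a\cup\{1\}}\ge E_Q\big[1_{\{A'=a\}}\{G(M')-G(M'-d-1)\}\big].$$
The assumptions imply $d\ge2\sqrt n$. By (a), $G(r-d-1)\le e^{-2}$ and $G(r)\ge1-e^{-2}$. By (b), $G(t-d-1)/G(t)$ is nondecreasing where it is defined. Hence $G(t-d-1)\le G(t)/3$ for all $t\le r$. It follows that $\psi_a\le Q(M'>r)+\frac12\psi_{a\cup\{1\}}$. Since $a$ is modal, some $j\ne1$ satisfies

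$$\psi^*\le2k\,Q(S_j>r).\tag{6}$$

In particular $V_j>0$, because $r>Y_j$.

For an integer $u\ge u_0$, let $a_u=\{i:Q(S_i\ge u-d)\ge1/2\}$ and $H(u)=\sum_ih_i(u-d)$. Consider the event that $S_j=u$ and that, for each $i\ne j$, we have $u-d\le S_i\le u$ if $i\in a_u$ and $S_i<u-d$ otherwise. On this event $A=a_u\cup\{j\}$. By (a), $Q(S_i>u)\le1/(4k)$, and always $e^{-h_i}\ge1/2$. So the event has conditional probability at least
$$Q(S_j=u)\prod_{i\ne j}\Big(e^{-h_i(u-d)}-\frac1{4k}\Big)\ge\frac12\,Q(S_j=u)\,e^{-H(u)}.$$
These events are disjoint for different $u$. The sets $a_u\cup\{j\}$ are nested, so at most $k$ of them are distinct. Hence

$$\sum_{u=u_0}^rQ(S_j=u)\,e^{-H(u)}\le2k\psi^*.\tag{7}$$

Lemma 3.1[1] and a geometric series give
$$Q(S_j>r)\le\frac{V_j}{r-Y_j}\,Q(S_j=r)\le\frac{\sqrt n}4\,Q(S_j=r).$$
Combine this with (6) and (7), divide by $N\,Q(S_j=r)>0$, and use Lemma 3.1[1] again. The result is
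$$\frac1N\sum_{u=u_0}^r\exp\Big\{\sum_{t=u}^{r-1}\log\Big(1+\frac{t-Y_j}{V_j}\Big)-H(u)\Big\}\le k^2 .$$
Jensen's inequality now gives (5). □

### 3.2 An Unfavorable Configuration

**Lemma 3.3:** Fix $0\le y<m\le1$ and $C>0$. Suppose that $\ell\to\infty$, $d/n\to0$ and $\liminf k/(\kappa\ell^{3/2})>B(m,y)$. Let $\Pi_1$ and $\Pi_2$ be Bernoulli with parameter $1/2$. Then the other populations can be chosen degenerate at points of $[0,1/2]$ so that, eventually, every modal set omits 1 on the event
$$\Omega=\Big\{Y_1\le\frac n2-(1-m)d+C\sqrt n,\quad\Big|Y_2-\frac n2-yd\Big|\le C\sqrt n\Big\}.$$

**Proof:** Write $u(x)=n/2+xd$ and $t(x)=u(x)-d$. For a small $\delta>0$ put $\rho(x)=2(m^2-x^2)+\delta$. Let $x_1<x_2<\cdots$ be the points of $[y,m]$ at which
$$K^{-1}\ell^{3/2}\int_y^{x}\rho$$
is a positive integer. Place one population at each $t(x_\nu)/n$, and $\lceil\ell^{5/4}\rceil$ more at each of $t(y)/n$ and $t(m)/n$. Call all these the *ladder*. Let $\Pi_3$ be a further population, degenerate at $1/2$. So far we have used
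$$\kappa\ell^{3/2}\{B(m,y)+\tfrac34\delta(m-y)+o(1)\}$$
populations. Fix $\delta$ so small that this is eventually at most $k$. Make the remaining populations degenerate at 0. On $\Omega$ we eventually have $M\ge Y_2>d$, so these never belong to $A$ and may be ignored.

Fix data in $\Omega$, and let $\zeta>0$. By (c),
$$Q\{S_3\ge u(m+\zeta)\}=\exp\{-(2(m+\zeta)^2+o(1))\ell\}.$$
By (a), with conditional probability tending to one, $S_1$ and all the ladder totals are below $t(m+\zeta)$. These two events are independent, and together they imply $A\subset\{2,3\}$. Since $\zeta$ is arbitrary,

$$\psi^*\ge\exp\{-(2m^2+o(1))\ell\}.\tag{8}$$

Now let $a$ contain 1. Since $S_1=Y_1$ and $S_2=Y_2$, the event $A=a$ implies
$$u(y)-C\sqrt n\le M\le u(m)+C\sqrt n .$$
Put $\epsilon=\delta/(4+2\delta)$, so that $\epsilon\rho\le\delta/2$. Choose $D>C$ and $\eta>0$ such that

$$-\int_{-2D}^{2D}\log\max\{\Phi(\xi),\Phi(2\eta-\xi)\}\,d\xi>2K(1-\epsilon).\tag{9}$$

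Cover the above range of $M$ by $O(\sqrt\ell)$ intervals $[u,u+\eta\sqrt n]$ whose left ends lie in that range. Fix one interval. For $i$ in the ladder put
$$q_i=\max\{Q(S_i\ge u-d),\ Q(S_i<u-d+\eta\sqrt n)\}\ge\tfrac12 .$$
Summing over the index $j$ which attains $M$ gives

$$Q(A=a,\ u\le M\le u+\eta\sqrt n)\le2\sum_jQ(S_j\ge u)\prod_{i\in\text{ladder}}q_i .\tag{10}$$

The ladder totals are binomial, with parameters tending uniformly to $1/2$. So, uniformly,
$$q_i=\max\{\Phi(\xi_i),\Phi(2\eta-\xi_i)\}+o(1),\qquad\xi_i=2(Y_i-u+d)/\sqrt n .$$

If $u$ is within $D\sqrt n$ of $u(y)$ or of $u(m)$, then at least $\ell^{5/4}$ of the $\xi_i$ lie in $[-2D,2D]$. In this case (10) is at most $\exp(-c\ell^{5/4})$ for some fixed $c>0$.

Otherwise $u=u(x)$ with $y+D/\sqrt\ell<x<m-D/\sqrt\ell$. Then $S_1$ and $S_2$ are below $u$, and (a) gives
$$\sum_jQ(S_j\ge u)\le O(\ell^{3/2})\,e^{-2x^2\ell}.$$
The numbers $2\sqrt\ell\,(x_\nu-x)$ fill $[-2D,2D]$ with spacings $(1+o(1))\,2K/\{\ell\rho(x)\}$, uniformly in $x$. Comparing a Riemann sum with (9), we eventually have
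$$-\sum_i\log q_i\ge(1-\epsilon)\rho(x)\ell\ge(2m^2-2x^2+\delta/2)\ell .$$

Adding (10) over the intervals, we find $\psi_a\le\exp\{-(2m^2+\delta/2-o(1))\ell\}$. This is uniform over sets $a$ containing 1 and data in $\Omega$. By (8), eventually no such set is modal. □

### 3.3 Proof of Theorem 3.1

**Proof of [2]:** By (4) and $\log k=o(k^{2/3})$, we have $\liminf k/(\kappa\ell^{3/2})>1=B(1,0)$. Apply Lemma 3.3 with $m=1$ and $y=0$. By (a), eventually $\bar e'\ge P(\Omega)\ge1-3e^{-2C^2}$. Since $C$ is arbitrary, $\bar e'\to1$.

**Lower bound on the error in [1]:** If $\lambda=0$, take all populations Bernoulli with parameter $1/2$. Then $R_s'$ coincides with $R_s$, and (c) gives $\bar e'\ge P(S_2-S_1>d)=\alpha^{1+o(1)}$.

If $\lambda>0$, apply Lemma 3.3 with $C=1$ to any pair with $y<m$ and $B(m,y)<\lambda$. By Stirling's formula, a binomial $(n,1/2)$ variable takes an integer value $n/2+z$ with probability $n^{-1/2}\exp\{-2z^2/n+o(\ell)\}$, uniformly in $|z|\le2d$. Summing over windows of length $2\sqrt n$ gives
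$$\bar e'\ge P(\Omega)\ge\exp\{-(2(1-m)^2+2y^2+o(1))\ell\}.$$
Such pairs approximate a minimizer in (3), since $B$ is continuous, strictly decreasing in $y$ on $[0,m]$, and zero at $y=m$. Hence $\bar e'\ge\alpha^{\gamma(\lambda)+o(1)}$.

**Upper bound on the error in [1]:** For any $F$ put $y_i=(Y_i-n\theta_1)/d$ and $v_i=4V_i/n\in[0,1]$. Define the independent nonnegative statistics
$$c_1=\min(y_1^2,1),\qquad c_i=\max_{0\le s\le1}\{2sy_i-s^2(1-v_i)\}\quad(i\ne1).$$

We first show that $Ee^{2\ell c_i}\le e^{o(\ell)}$, uniformly in $i$ and $F$. For $i=1$, (a) gives $P(c_1\ge x)\le2e^{-2x\ell}$, so $Ee^{2\ell c_1}\le1+4\ell$.

For $i\ne1$ and $0\le s\le1$ put $\sigma=4sd/n$. Since $\theta_i\le\theta_1$, (a) gives $Ee^{\sigma(S_i-n\theta_1)}\le e^{2s^2\ell}$. By Taylor's theorem, uniformly in the data,
$$\log E_Qe^{\sigma(S_i-n\theta_1)}=\sigma dy_i+\tfrac12\sigma^2V_i+O(n\sigma^3)=(4sy_i+2s^2v_i+o(1))\ell .$$
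Therefore $E\exp[2\ell\{2sy_i-s^2(1-v_i)\}]\le e^{o(\ell)}$. If $y_i\le0$, the maximum defining $c_i$ is attained at $s=0$. Otherwise, rounding the maximizer up to a multiple of $1/\lceil\ell\rceil$ loses at most $2/\ell$. Summing over these multiples proves the assertion.

Fix $0<\gamma'<\gamma(\lambda)$. By independence and Markov's inequality, the condition

$$2\sum_{i\in T}c_i<\gamma'\quad\text{for every set }T\text{ of at most three indices}\tag{11}$$

fails with probability at most $k^3e^{-(\gamma'-o(1))\ell}=\alpha^{\gamma'+o(1)}$, uniformly in $F$. It remains to show that, eventually, (11) forces every modal set to contain 1.

Suppose not, and take a sequence of configurations and data for which (11) holds and a modal set omits 1. As $\gamma'<1$, we have $c_1=y_1^2<1/2$. If $i\ne1$ and $y_i\ge0$, the choice $s=\min(y_i,1)$ shows that $y_i^2\le c_i<1/2$. Put
$$m=1+y_1,\qquad y=\max(0,y_1,\dots,y_k).$$
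Pass to a subsequence on which $m$ and $y$ converge, and keep the same letters for the limits.

If $m\le y$, then $y$ is attained by an index other than 1. The pair $(m,m)$ is then feasible in (3) with value at most $\gamma'$, a contradiction.

So $m>y$. Lemma 3.2 eventually applies with $u_0=\lceil\max(n\theta_1,\max_iY_i)+\sqrt{n\log4k}\,\rceil$, because
$$(u_0-n\theta_1)/d\to y,\qquad(r-n\theta_1)/d\to m .$$
Let $j$ be the index it supplies. Pass to a further subsequence on which $y_j$, $v_j$ and $c_j$ converge, allowing $y_j\to-\infty$. Let $c=\lim c_j$, and for $x>y$ let
$$f(x)=\lim\frac{x-y_j}{v_j}\in[x-y,\infty].$$

Divide (5) by $d\ell=\sqrt n\,\ell^{3/2}$. By Lemma 3.1[2], the right side is at most $K\kappa\lambda+o(1)=4\lambda/3+o(1)$. On the left side, if $(t-n\theta_1)/d\to x>y$, then
$$\frac nd\log\Big(1+\frac{t-Y_j}{V_j}\Big)\to4f(x),$$
since $d/n\to0$. Fatou's lemma gives

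$$3\int_y^m(x-y)f(x)\,dx\le\lambda .\tag{12}$$

If the maximum defining $y$ were attained by $y_1$ infinitely often, then $m-y=1$. Since $f(x)\ge x-y$, (12) would give $\lambda\ge1$. So that case is excluded.

For $y<x\le1$, the choice $s=x$ in the definition of $c_j$ gives

$$x^2-c_j\le2x(x-y_j)-x^2v_j\le(x-y_j)^2/v_j .\tag{13}$$

Along a last subsequence, one of two cases holds throughout.

*Case 1: the maximum defining $y$ is $y_j$.* Put $w=\sqrt c\ge y$. By (13), for $w<x\le1$,
$$(x-y)f(x)\ge x^2-w^2\ge x(x-w).$$

*Case 2: the maximum is 0, or is $y_i$ for some $i\notin\{1,j\}$.* Put $w=\sqrt{y^2+c}$. Since $v_j\le1$, (13) gives $f(x)^2\ge x^2-c$. For $w<x\le1$ we have $(x-y)(w+y)\le x^2$, and so
$$x^2\{(x-y)^2-(x-w)^2\}\ge x^2(w-y)(x-y)\ge(x-y)^2(w^2-y^2)=(x-y)^2c .$$
Thus $(x-y)^2(x^2-c)\ge x^2(x-w)^2$, and again $(x-y)f(x)\ge x(x-w)$.

In both cases (11) gives $2(1-m)^2+2w^2\le\gamma'$. Put $m'=\min(m,1)$ and $w'=\min(w,m')$. By (12), $B(m',w')\le\lambda$. So $(m',w')$ is feasible in (3) with value at most $\gamma'<\gamma(\lambda)$, a contradiction.

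Hence $\bar e'\le\alpha^{\gamma'+o(1)}$ for every $\gamma'<\gamma(\lambda)$, and the theorem is proved. □

**Remark 3.2:** Neither kind of tie matters in Theorem 3.1. The proof applies to every way of choosing among modal sets. In Lemma 3.3, $e'(F)$ is continuous in the Bernoulli parameter $\theta_1$, so $\Pi_1$ can be made strictly best.

## 4 Applications and Examples

The configuration of Lemma 3.3 is designed to use as few populations as possible. When $k$ is large, no design is needed.

**Theorem 4.1:** Fix $\alpha\in(0,1)$ and a distribution $F_0$ on $[0,1]$ which has mean $1/2$ and is not concentrated on $\{0,1\}$. Let $F_1=\dots=F_k=F_0$, and let $k\to\infty$ with $n/\log k\to\infty$. Then $R_s'$ selects $o(k)$ populations on average, and $P(CS\mid R_s')\to0$.

**Proof:** Put $b=\sqrt{(n\log k)/2}$ and $v=2\int x(1-x)\,dF_0>0$. Fix $\eta\in(0,1/4)$ with $25\eta^2/v<1/4$.

Suppose $R_s$ is used with a constant of at least $(1+2\eta)b$. An error then requires $S_1\le n\theta_1-\eta b$, or $S_j\ge n\theta_1+(1+\eta)b$ for some $j$. By (a), for every configuration this has probability at most $k^{-\eta^2}+k^{1-(1+\eta)^2}\to0$. Hence $d\le(1+3\eta)b<2b$ eventually.

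Call $i$ *typical* if $|Y_i-n/2|\le\eta b$ and $V_i\ge vn/4$. Each index is typical with probability tending to one. By (c), uniformly over typical indices,

$$Q(S_i-Y_i<-5\eta b)\ge k^{-1/4},\qquad Q(S_i-Y_i>5b)\ge k^{-25/v-o(1)}.\tag{14}$$

Unconditionally the $S_i$ are independent binomial $(n,1/2)$ variables. By (c) and (a), eventually
$$P\{M\le n/2+(1-\eta)b\}\le\exp(-2k^\eta),\qquad P(M>n/2+2b)\le k^{-3}.$$
By Markov's inequality, with probability tending to one, index 1 is typical and
$$Q\{M\le n/2+(1-\eta)b\}\le\exp(-k^\eta),\qquad Q(M>n/2+2b)\le\tfrac12 .$$
Fix such data. Since $d<2b$, (14) gives
$$\psi^*\ge\psi_{\{1\}}\ge\tfrac12\,Q(S_1>n/2+4b)\ge k^{-25/v-o(1)}.$$

Now let $a$ contain at least $\sqrt k$ typical indices. If $A=a$ and $M>n/2+(1-\eta)b$, each of these indices has $S_i-Y_i>-5\eta b$. By (14),
$$\psi_a\le\exp(-k^\eta)+\exp(-k^{1/4}),$$
which is eventually less than $\psi^*$.

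So, with probability tending to one, every modal set has fewer than $\sqrt k$ typical indices. The expected number of indices which are not typical is $o(k)$. Hence the expected size of the selected set is $o(k)$. By symmetry, $P(CS\mid R_s')$ is this expected size divided by $k$. □

**Example 4.1:** Let $\Pi_i$ have distribution function $\Lambda(x-\mu_i)$, where $\Lambda$ is the standard logistic or double exponential distribution function. These are the families in Gupta and Hande's examples. Take $g=\Lambda$, $\mu_2=\dots=\mu_k=0$ and $\mu_1=\Delta/\sqrt n$, with $\Delta\ge0$ fixed.

When $\Delta=0$ the transformed observations are uniform on $(0,1)$, and Theorem 4.1 applies. When $\Delta>0$ only the law of the first sample changes. Both families are differentiable in quadratic mean, so the joint laws are contiguous to those with $\Delta=0$ (van der Vaart, 1998, Chapters 6 and 7). Hence, for every fixed $\alpha$ and $\Delta$, as $k\to\infty$ and $n/\log k\to\infty$,
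$$P(CS\mid R_s)\ge1-\alpha,\qquad P(CS\mid R_s')\to0 .$$
Even within these location families, therefore, (1) cannot hold with an absolute constant.

The failure comes from taking the most probable subset, and the known majority rule avoids it. Let $\pi_i=Q(i\in A)$.

**Procedure $R_s''$:** Select all $\Pi_i$ with $\pi_i\ge1/2$. If there is none, select the first population with the largest $\pi_i$.

**Remark 4.1:** If $R_s''$ omits $\Pi_1$, then $1-\pi_1>1/2$. By Markov's inequality its error is at most $2e(F)$. It selects at most $2\sum_i\pi_i$ populations, so its expected size is at most twice that of $R_s$. This is the argument of Gasparin and Ramdas (2024, Theorems 2.1 and 2.8). Thus (1) holds for $R_s''$ with $c=1$, for all $n$, $k$, $d$ and $F$.
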